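\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RH}[1]{R^{\rm H}_{#1}}
\newcommand{\RA}[1]{R^{\rm A}_{#1}}

\begin{document}
\title{Best-case Redundancy of Binary AIFV Codes and their Advantage over Block Huffman Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary AIFV-$m$ codes use $m$ code trees, and are usually compared with Huffman codes for blocks of $m$ source symbols. We ask how long the blocks must be for Huffman codes to be at least as good on every memoryless source with $K\geq3$ symbols. For two code trees, the required length is larger than $2^{K-1}$ and at most $2^{K+2}$. For every fixed $m\geq 2$, it is $\Theta(2^K)$. Along the way, we find the exact minimum redundancy of a two-tree AIFV code that beats the ordinary Huffman code on a source with $K$ symbols. It is about $0.0059\cdot2^{2-K}$ bits. We also determine, up to absolute constant factors, the largest ratio of the per-symbol redundancy of Huffman codes with block length $n$ to that of optimal AIFV-$m$ codes, over all finite memoryless sources. This ratio is at least 10 for all $m\geq2$ and $n\geq1$. It stays bounded as $m$ grows if and only if $n\geq m/2-\log_2m-O(1)$.
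\end{abstract}

\section{Introduction}
A fixed-to-variable length (FV) code with a single code tree cannot compress a memoryless source better than the Huffman code \cite{huffman}, by the theorems of Kraft and McMillan \cite{kraft,mcmillan}. The classical way to do better is to build the Huffman code for $\X^n$, where $\X$ is the source alphabet. The redundancy is then at most $1/n$ per symbol, but the tree has $K^n$ leaves for $K=|\X|$.

Almost Instantaneous FV (AIFV) codes \cite{yw,yth} offer a second way. They encode one symbol at a time and switch between several small trees. A binary AIFV code has two trees. Hu, Yamamoto and Honda \cite{hyh} generalized it to the AIFV-$m$ code, which has $m$ trees. They proved that its worst-case redundancy is $1/m$ for $m\leq4$, and the case $m=5$ is treated in \cite{fiy}. Since Huffman codes for $\X^m$ have the same worst case, they serve as the benchmark in \cite{hyh}.

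Equal worst cases say little about a given source. Numerical results show that binary AIFV codes can beat Huffman codes for $\X^2$ \cite{yth}, and similar experiments for a wider class of codes appear in \cite{sugiura}. Shayevitz et al.\ \cite{smfz} proved that, for almost every fixed source, sequential codes outperform block codes as the permitted delay grows. They attributed the gap to the regular resets of a block encoder. These results do not tell us whether a code with just two trees can beat long blocks. To our knowledge, the following question has not been asked: \emph{how long must the blocks be for Huffman codes to be as good as AIFV codes on every source?}

We answer the question in two senses. First, we require the average length of the Huffman code to be no larger than that of the optimal AIFV code. Then no block length works for all alphabets. For $K\geq3$ symbols, the required length is larger than $2^{K-1}$ and at most $2^{K+2}$. The lower bound comes from an explicit source. The upper bound comes from an exact formula for the best-case redundancy of binary AIFV codes that improve on the Huffman code for $\X$. The order $2^K$ remains correct for AIFV-$m$ codes with any fixed $m\geq2$.

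Second, we only require the redundancy of the Huffman code to be within a constant factor of that of the optimal AIFV-$m$ code. Then the alphabet size plays no role. We find the order of the best factor jointly in $m$ and the block length $n$. In particular, the Huffman code for $\X^m$ is within an absolute constant factor on every source. The threshold for this property is $n=m/2-\log_2m+O(1)$.

Section \ref{sec:pre} reviews AIFV-$m$ codes and Huffman codes. Section \ref{sec:code} constructs the codes that attain the best case. The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:conc} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}
All sources are memoryless, with a finite alphabet $\X$ of size $K\geq2$ and a distribution $P$ that is positive on $\X$. We write $H(P)$ for the entropy in bits, $h$ for the binary entropy function, and $\log$ for $\log_2$. For a function $F$ on a finite set and a subset $E$, we put $F(E)=\sum_{x\in E}F(x)$.

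\subsection{Binary AIFV-$m$ codes}
Let $m\geq2$. A binary AIFV-$m$ code \cite{hyh} consists of finite binary trees $T_0,\dots,T_{m-1}$, whose nodes we identify with binary words. The trees obey the following rules.
\begin{enumerate}
\item In each tree, the source symbols are assigned to $K$ distinct nodes, called master nodes. Every leaf is a master node, and no master node has two children.
\item Any other node with one child is called a slave-0 or slave-1 node, according to the label of its outgoing edge.
\item Each master node $c$ has a degree $k\in\{0,\dots,m-1\}$. The degree of a leaf is 0. Otherwise $k\geq1$, the nodes $c0,\dots,c0^k$ are slave-0 nodes, and $c0^{k+1}$ is not.
\item For $s\geq1$, the word $0^s$ is a slave-1 node of $T_s$. As in \cite{yth} and \cite[Remark 3]{hyh}, the root of $T_1$ has two children.
\end{enumerate}
The encoder starts in $T_0$. It outputs the node of the current symbol, and moves to $T_k$ if this node has degree $k$. The code is uniquely decodable \cite[Theorem 3]{hyh}. For $m=2$ we simply speak of a binary AIFV code.

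Let $l_s(x)$ and $\tau_s(x)$ be the depth and the degree of the node of $x$ in $T_s$. Rules 3) and 4) give
\begin{equation}\label{eq:zero}
1\leq\tau_s(x)\leq s-j-1\quad\text{if $s\geq1$ and the codeword of $x$ in $T_s$ is $0^j$.}
\end{equation}
Every tree has a leaf, so the Markov chain of tree indices has a unique stationary distribution $(\pi_s)$. The redundancy of the code is
\[
r=\sum_s\pi_s\sum_xP(x)l_s(x)-H(P).
\]
We denote by $\RA{m}(P)$ the smallest redundancy of a binary AIFV-$m$ code for $P$. Since trees may be left unused, $\RA{m}(P)\leq\RA{2}(P)$.

\subsection{Kraft-like inequality of AIFV-$m$ codes}
Define $w_0=1$ and $w_s=1-2^{-s-1}$ for $s\geq1$, and put
\[
Q_s(x)=2^{-l_s(x)}\frac{w_{\tau_s(x)}}{w_s},\qquad D_s=\sum_xP(x)\ln\frac{P(x)}{Q_s(x)}.
\]
The following lemma is the $m$-tree form of an argument in \cite[Sections II-C and III-B]{yth}.

\begin{lemma}\label{lem:kraft}
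We have $Q_s(\X)\leq1$ for every $s$, and $r\ln2=\sum_s\pi_sD_s$.
\end{lemma}
\begin{proof}
Give infinite binary sequences the fair-coin measure. Let $W_0$ be the set of all sequences, and for $s\geq1$ let $W_s$ be the set of those that do not begin with $0^{s+1}$. Then $W_s$ has measure $w_s$. If $x$ has codeword $c$ in $T_s$, the set $I_s(x)=cW_{\tau_s(x)}$ has measure $w_sQ_s(x)$. For fixed $s$, these sets are disjoint by rule 3). They lie in $W_s$ by rule 4) and \eqref{eq:zero}. This proves the first claim. The second holds because $\ln w_{\tau_s(x)}-\ln w_s$ has mean zero under $\pi_sP(x)$.
\end{proof}

For $m=2$, call a slave node superfluous unless it is the child of a master node or the node $0$ of $T_1$. Contracting the outgoing edges of all superfluous nodes preserves the degrees and lengthens no codeword. A code without such nodes satisfies $Q_0(\X)=Q_1(\X)=1$ \cite[Eqs.\ (14) and (16)]{yth}.

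\subsection{Redundancy upper bounds of Huffman codes}
Let $\RH{n}(P)$ be the redundancy per source symbol of the Huffman code for $\X^n$. It need not decrease monotonically in $n$ \cite{fenwick}, but it always satisfies
\begin{equation}\label{eq:trivial}
\RH{n}(P)\leq\min\{\RH{1}(P),\,1/n\}.
\end{equation}
Let $p_{\max}=\max_xP(x)$. We use Gallager's bound, applied to $\X^n$.

\begin{theorem}[{\cite[Theorem 2]{gallager}}]\label{thm:gallager}
We have $n\RH{n}(P)\leq p_{\max}^n+1-\log e+\log\log e<p_{\max}^n+0.0861$.
\end{theorem}

\section{A family of binary AIFV codes with long memory}\label{sec:code}
We construct a code $\mathcal C_K$ in which all but two symbols leave the current tree unchanged. From now on,
\[
J=K-2,\qquad\delta=2^{-J}.
\]
Let $\X=\{a_1,\dots,a_J,y,z\}$. Put $c_j=10^{j-1}$ for odd $j$ and $c_j=010^{j-2}$ for even $j$. Thus $c_j$ has length $j$ and $c_{j+2}=c_j00$. The code is given by the following table.
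\[
\begin{array}{c|cc|cc}
&\text{codeword in }T_0&\text{next tree}&\text{codeword in }T_1&\text{next tree}\\\hline
a_j&0^{j-1}1&T_0&c_j&T_1\\
y&0^J&T_1&c_{J+1}&T_0\\
z&0^{J+2}&T_0&c_{J+2}&T_0
\end{array}
\]
For $K=2$, this is the code with a symbol at the root that underlies constructions in \cite{yth,hyh}. The point of the extension is that $a_j$ has length $j$ in both trees. If $P(a_j)=2^{-j}$, the encoder can wait in either tree, at no loss, until the next $y$ or $z$ arrives. This takes about $2^J$ steps.

Write $P(y)=\mu t$ and $P(z)=\mu(1-t)$. Then $\pi_0=1/(1+t)$ and $\pi_1=t/(1+t)$, so the average code length is
\begin{equation}\label{eq:len}
\sum_jjP(a_j)+\mu\Big(J+\frac{2-t^2}{1+t}\Big).
\end{equation}
Hence the redundancy of $\mathcal C_K$ is
\begin{equation}\label{eq:red}
\sum_jP(a_j)\log\frac{P(a_j)}{2^{-j}}+\mu\log\frac\mu\delta+\mu\rho(t),\qquad\text{where }\rho(t)=\frac{2-t^2}{1+t}-h(t).
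\end{equation}
We have $\rho''\geq4\log e$ on $(0,1)$, $\rho(5/7)=0.005927\ldots$, and $\rho'(5/7)=-0.0183\ldots$. Therefore $\rho$ attains its minimum $\rho^*$ at some $t^*>5/7$, and $0.00589<\rho^*<0.00593$. The constant $\gamma=1-2^{-\rho^*}$ satisfies
\begin{equation}\label{eq:gamma}
\gamma<0.00412,\qquad\gamma\log e>0.00587.
\end{equation}
Finally, let $P_K$ be the source with $P_K(a_j)=2^{-j}$, $P_K(y)=5\delta/7$ and $P_K(z)=2\delta/7$.

\begin{example}
The source $P_4=(\frac12,\frac14,\frac5{28},\frac1{14})$ has entropy $1.7157\ldots$. The average length of the Huffman code is $1.75$, and that of $\mathcal C_4$ is $\frac{577}{336}=1.7172\ldots$. By Theorem \ref{thm:ten} below, $\mathcal C_4$ also beats the Huffman codes for $\X^2,\dots,\X^8$, the last of which has 65536 codewords.
\end{example}

\section{Best-case redundancy and comparison with block Huffman codes}\label{sec:main}
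We first treat two code trees, and then $m$ code trees. All theorems of this section are proved in Section \ref{sec:proofs}. Let $N_m(K)$ be the least $N$ such that
\[
\RH{n}(P)\leq\RA{m}(P)\quad\text{for all $n\geq N$ and all sources $P$ with $K$ symbols.}
\]
Even the existence of such an $N$ needs proof, since $\RA{m}(P)$ can be arbitrarily small.

\subsection{Optimal binary AIFV codes}
If a binary AIFV code improves on the Huffman code at all, then it stays a definite distance from the entropy.

\begin{theorem}\label{thm:best}
Let $K\geq2$. Over all sources $P$ with $K$ symbols that satisfy $\RA{2}(P)<\RH{1}(P)$, the minimum of $\RA{2}(P)$ equals
\[
-\log\big(1-\gamma\,2^{2-K}\big).
\]
It is attained by the code $\mathcal C_K$ on a suitable source.
\end{theorem}

\begin{theorem}\label{thm:ten}
For all $K\geq3$ and $n\geq1$,
\[
\RH{n}(P_K)>10\,(1-2^{2-K})^{n-1}\RA{2}(P_K).
\]
In particular, $\RH{n}(P_K)>\RA{2}(P_K)$ for every $n\leq2^{K-1}$.
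\end{theorem}

Thus, on $P_K$, two trees with $O(K)$ nodes beat every block Huffman code with at most $K^{2^{K-1}}$ codewords. For $n$ much smaller than $2^K$, the advantage is a factor of ten in redundancy, although it is only of order $2^{-K}$ bits per symbol. The next theorem shows that no source can extend this range of $n$ by more than a factor of eight.

\begin{theorem}\label{thm:block}
For every $K\geq3$, we have $2^{K-1}<N_2(K)\leq2^{K+2}$.
\end{theorem}

\begin{remark}
Hashimoto and Iwata \cite{hi} proved that binary AIFV codes attain the least average length among 2-bit delay decodable codes with any finite number of code tables. Hence Theorems \ref{thm:best}--\ref{thm:block} also describe the optimal codes of that class.
\end{remark}

\subsection{Optimal binary AIFV-$m$ codes}
How large can the advantage be? Let $\Gamma(m,n)$ be the least constant such that
\[
\RH{n}(P)\leq\Gamma(m,n)\,\RA{m}(P)
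\]
for all sources on all finite alphabets. Letting $K\to\infty$ in Theorem \ref{thm:ten} gives $\Gamma(m,n)\geq10$ for all $m\geq2$ and $n\geq1$.

\begin{theorem}\label{thm:ratio}
There is an absolute constant $C$ such that $\frac16F(m,n)\leq\Gamma(m,n)\leq CF(m,n)$ for all $m\geq2$ and $n\geq1$, where
\[
F(m,n)=1+\frac mn+\frac1n\sup_{i\in\{1,2,\dots\}}2^{\frac{im}{i+1}-i(n-1)}.
\]
\end{theorem}

The term with $i=1$ is $2^{m/2-n+1}/n$. The terms with $i\geq2$ are at most $1/n$ once $n-1\geq m/3$. This gives the following corollary.

\begin{corollary}
We have $\Gamma(m,1)=\Theta(2^m)$ and $\Gamma(m,m)=\Theta(1)$. For block lengths $n_m$, the sequence $\Gamma(m,n_m)$ is bounded if and only if $n_m\geq m/2-\log m-O(1)$.
\end{corollary}

The benchmark $\X^m$ of \cite{hyh} is therefore never worse than an AIFV-$m$ code by more than an absolute factor in redundancy. Removing this factor requires blocks of length $\Theta(2^K)$ for each fixed $m$.

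\begin{theorem}\label{thm:blockm}
There is an absolute constant $C$ such that $2^{K-1}<N_m(K)\leq C\,2^{K+m}$ for all $m\geq2$ and $K\geq3$.
\end{theorem}

\section{Proofs of Theorems \ref{thm:best}--\ref{thm:blockm}}\label{sec:proofs}
For $u,v>0$, put $\phi(u,v)=u\ln(u/v)-u+v$. From $\ln\sqrt{v/u}\leq\sqrt{v/u}-1$ we get $\phi(u,v)\geq(\sqrt u-\sqrt v)^2\geq0$. We also need an elementary fact.

\begin{lemma}\label{lem:dyadic}
If a sum of $j$ integer powers of two is less than 1, then it is at most $1-2^{-j}$.
\end{lemma}
\begin{proof}
The binary expansion of the sum contains at most $j$ ones.
\end{proof}

We begin with the best-case redundancy. A small redundancy forces both $Q_0$ and $Q_1$ to be close to $P$. The proof shows that the arithmetic form of $Q_0$ and $Q_1$ keeps them apart.

\begin{proof}[Proof of Theorem \ref{thm:best}]
Take $P(a_j)=2^{-j}/(1-\gamma\delta)$, $\mu=\delta(1-\gamma)/(1-\gamma\delta)$ and $t=t^*$. Then \eqref{eq:red} equals $-\log(1-\gamma\delta)$. Each $a_j$ is at least as likely as all later symbols together, so the Huffman code has average length $\sum_jjP(a_j)+\mu(J+1)$. This exceeds \eqref{eq:len}, because $t^*>5/7$. It remains to prove the lower bound.

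Let $\RA{2}(P)<\RH{1}(P)$, and take an optimal code without superfluous nodes. Let $r$ be its redundancy and put $\eta=1-2^{-r}$. We must show that $\eta\geq\gamma\delta$. With $p=2^{-r}P$, Lemma \ref{lem:kraft} and $Q_s(\X)=1$ give
\begin{equation}\label{eq:eta}
\eta=\sum_x\big[\pi_0\,\phi(p(x),Q_0(x))+\pi_1\,\phi(p(x),Q_1(x))\big].
\end{equation}
Let $S_s=\{x:\tau_s(x)\neq s\}$. The set $S_0$ is nonempty, since otherwise the code is a prefix code. The set $S_1$ consists of the symbols at the leaves of $T_1$, so $|S_1|\geq2$. Stationarity gives $\pi_0p(S_0)=\pi_1p(S_1)$, and hence $\pi_0,\pi_1>0$. From the definition of $Q_s$,
\begin{equation}\label{eq:ratio}
Q_0(x)/Q_1(x)\in3^k\cdot2^{\mathbb Z}\quad\text{if $x$ lies in exactly $k$ of the sets $S_0,S_1$.}
\end{equation}
Moreover, $Q_s(x)$ is a power of two for $x\notin S_s$. Lemma \ref{lem:dyadic} therefore gives $Q_s(S_s)\geq2^{1-K}=\delta/2$.

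\emph{Case 1: $\pi_s>3/4$ for some $s$.} Let $s'=1-s$, and suppose that $\eta<\gamma\delta$. Put $a=p(S_s)$ and $q=Q_s(S_s)$. By \eqref{eq:eta}, the log-sum inequality and \eqref{eq:gamma},
\[
\phi(a,q)\leq\eta/\pi_s<\tfrac83\gamma q<0.011q.
\]
Since $\phi(a,q)\geq(q-a)^2/(2q)$ for $a\leq q$, it follows that $a>0.85q\geq0.425\delta$. By stationarity,
\[
p(S_{s'}\setminus S_s)\geq a\,\frac{\pi_s-\pi_{s'}}{\pi_{s'}}\geq\frac a{2\pi_{s'}}.
\]
For $x\in S_{s'}\setminus S_s$, put $\xi=\ln(Q_{s'}(x)/Q_s(x))$. Then $|\xi|\geq\ln\frac43$ by \eqref{eq:ratio}. Minimizing over a common scale factor of $Q_0(x)$ and $Q_1(x)$ shows that the summand of $x$ in \eqref{eq:eta} is at least $p(x)\Lambda(\xi)$, where
\[
\Lambda(\xi)=\ln(\pi_s+\pi_{s'}e^\xi)-\pi_{s'}\xi.
\]
We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(\xi)\geq\pi_s\pi_{s'}e^{-|\xi|}$. Hence $\Lambda(\xi)\geq\pi_s\pi_{s'}(\ln\frac43-\frac14)>0.037\pi_s\pi_{s'}$ for these $x$. Summing gives $\eta\geq0.037\pi_sa/2>0.0058\delta>\gamma\delta$, a contradiction.

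\emph{Case 2: $\pi_0,\pi_1\geq1/4$.} Let $M=\{x:Q_0(x)\neq Q_1(x)\}$ and $\sigma=Q_0(M)=Q_1(M)$. By \eqref{eq:ratio}, $M$ contains $S_0\cup S_1$. Lemma \ref{lem:dyadic} then gives $\sigma\geq2^{|M|-K}$. Minimizing each summand of \eqref{eq:eta} over $p(x)$, we get
\[
\eta\geq\sigma-\sum_{x\in M}Q_0(x)^{\pi_0}Q_1(x)^{1-\pi_0}.
\]
The right side is concave in $\pi_0$ and vanishes at $\pi_0=0$ and $\pi_0=1$. Since $\pi_0\in[\frac14,\frac34]$,
\begin{equation}\label{eq:bhat}
\eta\geq\frac12\Big(\sigma-\sum_{x\in M}\sqrt{Q_0(x)Q_1(x)}\Big).
\end{equation}
On $M$, the ratio $Q_0/Q_1$ has mean 1 under $Q_1/\sigma$, and by \eqref{eq:ratio} it avoids the interval $(\frac34,\frac98)$. Outside this interval, the square root lies below the line through its values at $\frac34$ and $\frac98$. Hence
\[
\sum_{x\in M}\sqrt{Q_0(x)Q_1(x)}\leq\sigma\Big(\tfrac13\sqrt{\tfrac34}+\tfrac23\sqrt{\tfrac98}\Big)<0.9958\,\sigma,
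\]
and so $\eta>0.0021\sigma$. If $\sigma\geq2\delta$, this exceeds $\gamma\delta$.

Now let $\sigma<2\delta$. Then $|M|\leq2$, so $M=S_1$ and $T_1$ has exactly two leaves. Its codewords thus form two chains $c_1,c_3,\dots$ and $c_2,c_4,\dots$. Let the leaves have depths $j$ and $j+d$, where $d\geq1$ is odd. Counting the symbols gives $K=j+(d+1)/2$. Therefore
\[
\sigma=\tfrac43\,2^{-j}(1+2^{-d})=\tfrac\delta3\,2^{(d+1)/2}(1+2^{-d}),
\]
and $d$ is 1 or 3. The two values of $Q_0$ on $M$ lie in $\{1,3\}\cdot2^{\mathbb Z}$ and add up to $\sigma$. At least one has the factor 3, because $S_0\subseteq M$ is nonempty. This leaves three possibilities.
\[
\begin{array}{cccc}
d&\sigma&Q_1/\sigma\text{ on }M&Q_0/\sigma\text{ on }M\\\hline
3&3\delta/2&(8/9,\,1/9)&(1/2,\,1/2)\\
1&\delta&(2/3,\,1/3)&(1/4,\,3/4)\\
1&\delta&(2/3,\,1/3)&(3/4,\,1/4)
\end{array}
\]
In the first two rows, \eqref{eq:bhat} gives $\eta>0.04\sigma>\gamma\delta$. In the last row, the symbols outside $M$ have $Q_0=Q_1=2^{-1},\dots,2^{-J}$ and leave the current tree unchanged. The code then has the same lengths and degrees as $\mathcal C_K$. Applying the log-sum inequality to \eqref{eq:red}, we obtain
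\[
r\geq-\log\big(1-\delta+\delta2^{-\rho(t)}\big)\geq-\log(1-\gamma\delta).\qedhere
\]
\end{proof}

Next, we bound the redundancy of block codes on $P_K$ from below.

\begin{proof}[Proof of Theorem \ref{thm:ten}]
By \eqref{eq:red}, $\RA{2}(P_K)\ln2\leq\delta\rho(5/7)\ln2<0.00412\delta$. Let $\ell$ be the length function of the Huffman code for $\X^n$, and put $v(\mathbf x)=2^{-\ell(\mathbf x)}/P_K^n(\mathbf x)$. Kraft's inequality gives
\[
n\RH{n}(P_K)\ln2\geq\sum_{\mathbf x\in\X^n}P_K^n(\mathbf x)\big(v(\mathbf x)-1-\ln v(\mathbf x)\big).
\]
All terms are nonnegative. We keep the blocks in which exactly one position holds $y$ or $z$. Their total probability is $n\delta(1-\delta)^{n-1}$. If that position holds $y$, then $v\in\frac7{10}2^{\mathbb Z}$ and $v-1-\ln v>0.0566$. If it holds $z$, then $v\in\frac782^{\mathbb Z}$ and $v-1-\ln v>0.0085$. Hence
\[
\RH{n}(P_K)\ln2>\delta(1-\delta)^{n-1}\Big(\tfrac57\cdot0.0566+\tfrac27\cdot0.0085\Big)>0.0428\,\delta(1-\delta)^{n-1},
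\]
which proves the first claim. The function
\[
-\Big(\frac2\delta-1\Big)\ln(1-\delta)=2+\sum_{k\geq1}\Big(\frac2{k+1}-\frac1k\Big)\delta^k
\]
increases with $\delta$ and equals $\ln8$ at $\delta=1/2$. Thus $(1-\delta)^{n-1}\geq1/8$ for $n\leq2/\delta=2^{K-1}$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
The lower bound follows from Theorem \ref{thm:ten}. Let $n\geq2^{K+2}\geq32$. By \eqref{eq:trivial}, we may assume that $\RA{2}(P)<\RH{1}(P)$. Theorem \ref{thm:best} and \eqref{eq:gamma} then give
\[
n\RA{2}(P)\geq n\gamma\delta\log e>16\cdot0.00587>0.0939.
\]
If $p_{\max}\leq0.85$, Theorem \ref{thm:gallager} gives $n\RH{n}(P)<0.85^{32}+0.0861<0.092$, and we are done. Suppose that $p_{\max}>0.85$. For $m=2$ we always have $Q_s(x)\leq3/4$. Lemma \ref{lem:kraft} and the log-sum inequality therefore give
\[
\RA{2}(P)\geq0.85\log\frac{0.85}{0.75}+0.15\log\frac{0.15}{0.25}>0.04>\frac1n\geq\RH{n}(P).\qedhere
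\]
\end{proof}

For Theorems \ref{thm:ratio} and \ref{thm:blockm}, we prepare three lemmas. In the rest of this section, all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

For nonnegative functions $F$ and $G$ on a finite set, let $\Delta(F,G)=\sum_x(\sqrt{F(x)}-\sqrt{G(x)})^2$. Then $\sqrt\Delta$ is a metric, and
\begin{equation}\label{eq:hel}
F(E)\leq2G(E)+2\Delta(F,G)\quad\text{for every set }E.
\end{equation}
Fix a source $P$ and an AIFV-$m$ code with redundancy $r$. The lower bound on $\phi$ gives
\begin{equation}\label{eq:D}
\Delta(P,Q_s)+\big(1-Q_s(\X)\big)\leq D_s.
\end{equation}
By Lemma \ref{lem:kraft}, some index $o$ has $D_o\leq r\ln2$. We use the lengths in $T_o$ as a reference, and define
\[
l=l_o,\qquad U(x)=2^{-l(x)},\qquad Z=U(\X),\qquad B_s=\{x:l_s(x)\neq l(x)\}.
\]
We also put $u_s=1/w_s\in[1,\frac43]$ and $e_s=D_s+r$, so that $\sum_s\pi_se_s=O(r)$.

The first lemma says that $l$ is nearly the length function of a good prefix code, and that the chain seldom moves across any level of $u$. Part (iii) uses the discrete form of Tanaka's formula from martingale theory.

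\begin{lemma}\label{lem:rigid}
The following hold.
\begin{enumerate}
\item[(i)] $P(B_s)+U(B_s)+Q_s(B_s)=O(e_s)$ for every $s$.
\item[(ii)] $|Z-1|+\Delta(P,U)=O(r)$ and $\sum_xP(x)l(x)\leq H(P)+O(r)$.
\item[(iii)] For every real $t$, the sum of $\pi_sP(x)\,|u_{\tau_s(x)}-t|$ over all pairs $(s,x)$ with $(u_s-t)(u_{\tau_s(x)}-t)\leq0$ is $O(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We always have $2^{l_s(x)}Q_s(x)\in[\frac34,\frac43]$. For $x\in B_s$, the numbers $Q_s(x)$ and $Q_o(x)$ thus differ by a factor of at least $9/8$. Hence $Q_s(B_s)+Q_o(B_s)=O(\Delta(Q_s,Q_o))=O(e_s)$ by \eqref{eq:D}. The claim follows from $U\leq\frac43Q_o$ and \eqref{eq:hel}.

(ii) Put
\[
d_s(x)=u_{\tau_s(x)}-u_s,\quad f_s(x)=\ln\frac{u_{\tau_s(x)}}{u_s},\quad v_s=\sum_xQ_s(x)d_s(x)^2,\quad v=\sum_s\pi_sv_s.
\]
Since all $u_s$ lie in $[1,\frac43]$, we have $|f_s|\leq|d_s|\leq\frac13$. Taylor's formula gives
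\begin{equation}\label{eq:taylor}
d_s/u_s-d_s^2\leq f_s\leq d_s/u_s-d_s^2/8.
\end{equation}
From $Q_s(x)u_{\tau_s(x)}=2^{-l_s(x)}u_s$, part (i) and \eqref{eq:D}, we get
\begin{equation}\label{eq:drift}
\sum_xQ_s(x)\frac{d_s(x)}{u_s}=\sum_x2^{-l_s(x)}-Q_s(\X)=Z-1+O(e_s).
\end{equation}
Write $P-Q_s=(\sqrt P-\sqrt{Q_s})^2+2\sqrt{Q_s}(\sqrt P-\sqrt{Q_s})$. For $f=d_s$ and for $f=f_s$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:change}
\Big|\sum_x\big(P(x)-Q_s(x)\big)f(x)\Big|\leq e_s+2\sqrt{e_sv_s}.
\end{equation}
By stationarity, both $d_s(x)$ and $f_s(x)$ have mean zero under $\pi_sP(x)$. Averaging \eqref{eq:drift} and \eqref{eq:change} over $s$, first for $d_s$ and then for $f_s$ with \eqref{eq:taylor}, we obtain
\[
|Z-1|=O(r+\sqrt{rv}),\qquad v/8\leq Z-1+O(r+\sqrt{rv}).
\]
It follows that $v=O(r)$ and $|Z-1|=O(r)$.

Outside $B_s$ we have $U=Q_s(1+d_s/u_s)$. With (i), this gives $\Delta(Q_s,U)=O(v_s+e_s)$, and hence $\Delta(P,U)=O(v_s+e_s)$ for every $s$. Averaging yields $\Delta(P,U)=O(r)$. Since $B_o$ is empty, the same identity gives $v_o=O(\Delta(Q_o,U))=O(r)$. Finally, \eqref{eq:taylor}--\eqref{eq:change} with $s=o$ give
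\[
\Big(\sum_xP(x)l(x)-H(P)\Big)\ln2=D_o-\sum_xP(x)f_o(x)\leq O(r).
\]

(iii) By \eqref{eq:drift}, \eqref{eq:change} and the bounds just proved,
\[
\sum_s\pi_s\Big|\sum_xP(x)d_s(x)\Big|=O(r).
\]
For real $u,u',t$, with $\operatorname{sgn}0=0$, we have
\[
|u'-t|\cdot\mathbf 1\{(u-t)(u'-t)\leq0\}\leq|u'-t|-|u-t|-\operatorname{sgn}(u-t)\,(u'-u).
\]
Put $u=u_s$ and $u'=u_{\tau_s(x)}$, and average under $\pi_sP(x)$. The first two terms on the right cancel by stationarity, and the last one contributes $O(r)$.
\end{proof}

Suppose that $Z>1$. List the symbols in nondecreasing order of $l$. Every partial sum of $U$ is a multiple of the next term, and so is 1. Hence some initial segment $A\neq\X$ has $U(A)=1$. Let
\[
i=\max_{x\in A}l(x).
\]
The lengths on $A$ are those of a complete prefix code, so $i\leq|A|-1\leq K-2$. Since $U(\X\setminus A)=Z-1$, Lemma \ref{lem:rigid}(ii), \eqref{eq:hel} and \eqref{eq:D} give
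\begin{equation}\label{eq:head}
P(\X\setminus A)=O(r),\qquad1-Q_s(A)=O(e_s)\quad\text{for every }s.
\end{equation}
The next lemma turns $l$ into a block code.

\begin{lemma}\label{lem:blockcode}
If $Z\leq1$, then $\RH{n}(P)=O(r)$. If $Z>1$, then $\RH{n}(P)=O(r+2^{-in}/n)$.
\end{lemma}
\begin{proof}
If $Z\leq1$, then $l$ satisfies Kraft's inequality, and we apply Lemma \ref{lem:rigid}(ii) and \eqref{eq:trivial}. Now let $\varepsilon=Z-1>0$. If $n\varepsilon>1/4$, then $\RH{n}(P)\leq1/n<4\varepsilon=O(r)$. Otherwise $Z^n-1\leq2n\varepsilon$. Let $j$ be the largest integer in $[0,in]$ with $2^{-j}\geq4n\varepsilon$. Then $2^{-j}\leq8n\varepsilon+2^{-in}$.

On $A^n$, the lengths $l(x_1)+\dots+l(x_n)$ are those of a complete prefix code of depth $in$. The leaves in the subtree of a node of depth $j$ form a set $E\subseteq A^n$ with $U^n(E)=2^{-j}$. Give each block in $\X^n$ the length $l(x_1)+\dots+l(x_n)$, plus one if it lies in $E$. The Kraft sum is $Z^n-2^{-j-1}\leq1$. By Lemma \ref{lem:rigid}(ii) and \eqref{eq:hel},
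\[
n\RH{n}(P)\leq O(nr)+P^n(E)\leq O(nr)+2^{1-j}+2\Delta(P^n,U^n).
\]
Let $b=\sum_x\sqrt{P(x)U(x)}\geq1-\Delta(P,U)/2$. Bernoulli's inequality gives
\[
\Delta(P^n,U^n)=1+Z^n-2b^n\leq2n\varepsilon+n\Delta(P,U)=O(nr).\qedhere
\]
\end{proof}

When $Z>1$, the symbols of $A$ already fill a code tree, and the AIFV-$m$ code must pay to make room for the others. A master node postpones this payment, but \eqref{eq:zero} limits how long it can be postponed.

\begin{lemma}\label{lem:room}
Let $Z>1$. If $i=0$, then $r=\Omega(1/m)$. If $i\geq1$, then $r=\Omega\big(2^{-i-im/(i+1)}\big)$.
\end{lemma}
\begin{proof}
Let $i=0$, so that $A$ consists of one symbol, with $l=0$. In the stationary chain, a step produces a nonempty codeword with probability at most $P(\X\setminus A)+\sum_s\pi_sP(B_s)=O(r)$. An empty codeword always leads to a positive tree index, and by \eqref{eq:zero} it strictly decreases a positive index. Thus any $m$ consecutive steps produce a nonempty codeword. The union bound gives $1=O(mr)$.

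Now let $i\geq1$. Put $\beta=i/(i+1)$ and $\theta=2^{-i-\beta m}$. We may assume that $r\leq\varepsilon_0\theta$ for a small absolute constant $\varepsilon_0$. For $x\in A$,
\[
\big(\sqrt{P(x)/U(x)}-1\big)^2\leq2^i\Delta(P,U)=O(\varepsilon_02^{-m/2}).
\]
Hence we can choose $\varepsilon_0$ so that
\begin{equation}\label{eq:kappa}
P(x)\geq\kappa U(x)\quad\text{for all }x\in A,\qquad\text{where }\kappa=1-\frac1{2m}.
\end{equation}
We split the tree indices into three classes. The class $\mathcal L$ is $\{1,\dots,\min(i,m-1)\}$. The class $\mathcal G$ consists of the $s\notin\mathcal L$ for which the codewords of $A$ in $T_s$ have the lengths $l$ and are prefix-free. The class $\mathcal B$ contains the rest. We show that each class has stationary probability $O(r/\theta)$, which proves the lemma. Note first that Lemma \ref{lem:rigid}(i) gives
\begin{equation}\label{eq:defect}
e_s=\Omega(2^{-i})\quad\text{if }B_s\cap A\neq\emptyset.
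\end{equation}

\emph{The class $\mathcal B$.} Let $s\in\mathcal B$ and $B_s\cap A=\emptyset$. The codewords of $A$ have Kraft sum 1 and are not prefix-free. Hence some word of length $i$ has none of them as a prefix. As $s=0$ or $s>i$, the complement of $W_s$ has measure at most $2^{-i-2}$. The sets $I_s(x)$, $x\in A$, from the proof of Lemma \ref{lem:kraft} therefore miss a part of $W_s$ of measure at least $2^{-i-1}$. By \eqref{eq:head}, $e_s=\Omega(2^{-i})$. Together with \eqref{eq:defect}, this gives
\begin{equation}\label{eq:bad}
\pi(\mathcal B)=O(2^ir).
\end{equation}

\emph{The class $\mathcal L$.} By \eqref{eq:defect}, the indices with $B_s\cap A\neq\emptyset$ have total probability $O(2^ir)$. For any other $s\in\mathcal L$, some $x\in A$ has $\tau_s(x)\neq s$. Otherwise $Q_s(A)=1$, which is impossible because $A\neq\X$. This $x$ has $P(x)\geq2^{-i-1}$ and $|u_{\tau_s(x)}-u_s|\geq2^{-s-2}$. Lemma \ref{lem:rigid}(iii) with $t=u_s$ gives $\pi_s=O(2^{i+s}r)$. Since $\min(i,m-1)\leq\beta m$, summing over $s$ yields $\pi(\mathcal L)=O(r/\theta)$.

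\emph{The class $\mathcal G$.} Define $g(0)=0$ and $g(s)=\kappa^s2^{-\beta s}$ for $1\leq s\leq m-1$. Then $g(s)\geq2^{i-1}\theta$ for $s\geq1$. Put
\[
b_s=\sum_xP(x)g(\tau_s(x))-g(s).
\]
By stationarity,
\begin{equation}\label{eq:flux}
\sum_{s\in\mathcal G}\pi_sb_s\leq\sum_{s\in\mathcal G}\pi_s\sum_{x:\,\tau_s(x)\notin\mathcal G}P(x)g(\tau_s(x)).
\end{equation}
On $\mathcal B$ we have $g\leq2^{-i}$, so the transitions into $\mathcal B$ contribute at most $2^{-i}\pi(\mathcal B)=O(r)$. For the transitions into $\mathcal L$, take $t=1/(1-2^{-i-2})$. Then $u_s\leq t$ for $s\in\mathcal G$, while $u_k-t\geq2^{-k-2}\geq g(k)/8$ for $k\in\mathcal L$. By Lemma \ref{lem:rigid}(iii), these transitions also contribute $O(r)$. Thus the right side of \eqref{eq:flux} is $O(r)$.

We now bound $b_s$ from below for $s\in\mathcal G$. The codewords of $A$ in $T_s$ form a complete prefix code, so each of their proper prefixes has two children. The codeword of a symbol outside $A$ must therefore extend one of them. Hence some symbol of $A$ has positive degree. If $0\in\mathcal G$, this gives
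\[
b_0\geq\kappa2^{-i}\cdot2^{i-1}\theta\geq\theta/4.
\]
If $s\in\mathcal G\setminus\{0\}$, some $x_s\in A$ has a codeword $0^j$ with $1\leq j\leq i$. By \eqref{eq:zero}, \eqref{eq:kappa} and $\beta(j+1)\geq j$,
\[
P(x_s)g(\tau_s(x_s))\geq\kappa2^{-j}\cdot\kappa^{s-1}2^{-\beta(s-j-1)}\geq g(s).
\]
The other symbols have total probability at least $\kappa/2\geq1/4$. Writing $q_s=P(\{x:\tau_s(x)=0\})$, we get
\[
b_s\geq\theta\max\{0,\tfrac14-q_s\}.
\]
All terms on the left of \eqref{eq:flux} are thus nonnegative. It follows that $\pi_0=O(r/\theta)$ if $0\in\mathcal G$. The same holds by \eqref{eq:bad} if $0\in\mathcal B$. Finally,
\[
\tfrac14\pi(\mathcal G\setminus\{0\})\leq\sum_s\pi_sq_s+O(r/\theta)=\pi_0+O(r/\theta)=O(r/\theta).\qedhere
\]
\end{proof}

We can now determine the order of $\Gamma(m,n)$.

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
For the upper bound, apply Lemma \ref{lem:blockcode} to an optimal code. If $Z>1$, Lemma \ref{lem:room} shows that $2^{-in}$ is $O(mr)$ for $i=0$, and $O(2^{im/(i+1)-i(n-1)}r)$ for $i\geq1$. In all cases, $\RH{n}(P)=O(F(m,n)\,r)$.

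For the lower bound, we already know that $\Gamma(m,n)\geq10$. Consider the source $(1-\varepsilon,\varepsilon)$ as $\varepsilon\to0$. Then $\RH{n}\to1/n$, while $\RA{m}\to1/m$ by \cite[Theorem 9]{hyh}. Hence $\Gamma(m,n)\geq m/n$. It now suffices to prove that, for each $i\geq1$,
\begin{equation}\label{eq:goal}
\Gamma(m,n)\geq\frac1{4n}\,2^{\beta m-i(n-1)},\qquad\text{where }\beta=\frac i{i+1}.
\end{equation}

Let $V$ give the probabilities $2^{-1},\dots,2^{-i},2^{-i}$ to the symbols $a_1,\dots,a_i,y$. Let $V_\varepsilon$ be $(1-\varepsilon)V$ together with a further symbol $z$ of probability $\varepsilon$. In any prefix code for blocks of length $n$, the blocks without $z$ have Kraft sum less than 1. Their mean length under $V^n$ therefore exceeds $nH(V)$. The excess is a multiple of $2^{-in}$, so it is at least $2^{-in}$. The mean length under $V_\varepsilon^n$ is thus at least $(1-\varepsilon)^n(nH(V)+2^{-in})$, and
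\begin{equation}\label{eq:limH}
\liminf_{\varepsilon\to0}\RH{n}(V_\varepsilon)\geq2^{-in}/n.
\end{equation}

Define an AIFV-$m$ code as follows, where $s\leq m-1$ throughout.
\begin{itemize}
\item In $T_0$, encode $a_j$ by $0^{j-1}1$, $y$ by $0^i$, and $z$ by $0^{i+m}$. Here $y$ has degree $m-1$.
\item In $T_s$ with $s\geq i+2$, encode $a_j$ by $0^{j-1}1$, $y$ by $0^i$, and $z$ by $0^s1$. Here $y$ has degree $s-i-1$.
\item In $T_s$ with $1\leq s\leq i+1$, start from the codewords $0^{j-1}1$, $0^i1$ and $0^{i+1}$ for $a_j$, $y$ and $z$. In each codeword that begins with $0^s$, insert a 1 after this prefix. Here $y$ has degree 0.
\end{itemize}
All symbols other than $y$ are at leaves in every tree. Under $V$, trees of the first two kinds have mean length $H(V)$, and a tree $T_s$ of the third kind has mean length at most $H(V)+2^{1-s}$.

Write $m-1=q(i+1)+s$ with $q\geq0$ and $1\leq s\leq i+1$. The only tree of the third kind that is used is $T_s$. It is reached from $T_0$ only through $q+1$ consecutive symbols $y$, so $\pi_s\leq2^{-i(q+1)}$. Since $iq+s\geq\beta(m-1)$,
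\[
\limsup_{\varepsilon\to0}\RA{m}(V_\varepsilon)\leq2^{1-s-i(q+1)}\leq4\cdot2^{-i-\beta m}.
\]
With \eqref{eq:limH}, this proves \eqref{eq:goal}.
\end{proof}

The same lemmas give a weaker form of the gap in Theorem \ref{thm:best} for every $m$.

\begin{proof}[Proof of Theorem \ref{thm:blockm}]
The lower bound follows from Theorem \ref{thm:ten} and $\RA{m}\leq\RA{2}$. For the upper bound, \eqref{eq:trivial} shows that it suffices to prove $r=\Omega(2^{-K-m})$ for every AIFV-$m$ code with $r<\RH{1}(P)$.

If $Z>1$, this follows from Lemma \ref{lem:room} and $i\leq K-2$. If $Z<1$, then $1-Z\geq2^{-K}$ by Lemma \ref{lem:dyadic}, and it follows from Lemma \ref{lem:rigid}(ii).

Let $Z=1$, so that $U(x)\geq2^{1-K}$ for all $x$. Suppose that $r\leq\varepsilon_02^{-K-m}$ for a sufficiently small absolute constant $\varepsilon_0$. Then $P(x)\geq2^{-K-1}$ for all $x$, by \eqref{eq:hel} and Lemma \ref{lem:rigid}(ii). For $s\geq1$, the tree $T_s$ has a leaf and $u_s-u_0\geq2^{-s-1}$. Lemma \ref{lem:rigid}(iii) with $t=u_s$ therefore gives $\pi_s=O(2^{K+s}r)$. Summing over $s\geq1$ shows that $\pi_0\geq1/2$, and hence $e_0=O(r)$. By Lemma \ref{lem:rigid}(i), $B_0$ is empty.

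A master node of positive degree in $T_0$ would now give $1-Q_0(\X)\geq2^{1-K-m}$. This contradicts \eqref{eq:D}, since $D_0=O(r)$. So $T_0$ is a prefix code and no other tree is used. Then $r\geq\RH{1}(P)$, contrary to the assumption.
\end{proof}

\section{Conclusion}\label{sec:conc}
We compared binary AIFV codes with block Huffman codes on each memoryless source separately. For two code trees, we found the exact best-case redundancy of codes that beat the ordinary Huffman code. We also showed that Huffman codes need block length $\Theta(2^K)$ to be at least as good on all sources with $K$ symbols. If a constant factor in redundancy is tolerated, block length about $m/2$ is necessary and sufficient against AIFV-$m$ codes, uniformly over all finite alphabets.

Three questions remain. The first is whether $N_2(K)/2^K$ converges; for $K\geq3$, Theorem \ref{thm:block} confines it to $(\frac12,4]$. The second is the true dependence of $N_m(K)$ on $m$, since we do not know whether the factor $2^m$ in Theorem \ref{thm:blockm} is needed. The third is the analogue of Theorem \ref{thm:ratio} for general codes with a decoding delay of three or more bits \cite{sugiura,hi}.

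\end{document}
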